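# Sharp Thresholds for Fair Desk-Rejection under Submission Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a limit of $x$ submissions per author, a desk-rejection is *ideal* if every author loses exactly her own excess. Cao et al. (2025) showed that an ideal outcome always exists for $n\le 2$ authors and can fail to exist for $n\ge3$. We strengthen this dilemma in two ways. First, the worst-case loss beyond an author's own excess is exactly $x-\lfloor x/(n-1)\rfloor$, for all $n\ge2$ and $x\ge1$. Second, the existence of an ideal outcome does not help an efficient algorithm. When every author is one paper over the limit, it is NP-hard to distinguish instances with an ideal outcome from instances in which someone must lose $(e-\varepsilon)\ln n$ papers. The constant $e$ is optimal, and we determine the optimal constant for every logarithmic excess. It follows that individual fairness has approximation threshold $e\ln n$, while group fairness has threshold $\ln n$. The same thresholds hold with the maximum team size in place of $n$.

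## 1 Introduction

Many AI conferences cap the number of submissions per author. Since papers are written in teams, enforcing the cap on one author also removes the work of her coauthors. Cao, Li, Liang, Sha, Shi, Song and Zhang [CLL+25] formalized this problem. Their main theorem says that such collateral damage is always avoidable with two authors, and is sometimes unavoidable with three or more.

That theorem leaves two questions open. Its counterexamples take $x=n-2$ and cost an author one extra paper, so they do not show how large the damage can be. They also say nothing about how closely an algorithm can approach an ideal outcome when one exists. We answer both questions, as summarized in Table 1.

**Table 1.** Here $n$ is the number of authors and $x$ is the limit.

| Question | [CLL+25] | This paper |
|---|---|---|
| Worst collateral loss | $0$ if $n\le2$; at least $1$ if $n\ge3$ and $x=n-2$ | exactly $x-\lfloor x/(n-1)\rfloor$ |
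| Efficiently attainable loss, when all excesses are $1$ and an ideal outcome exists | not studied | $(e\pm o(1))\ln n$ |
| Individual fairness | NP-hard to solve exactly | approximation threshold $e\ln n$ |
| Group fairness | stated to be solved exactly by a linear program | NP-hard, with threshold $\ln n$ |

We make three contributions.

- We compute the worst-case collateral loss for every $n$ and $x$ (Theorem 4.2, Part 1).
- We prove a sharp hardness theorem for ideal desk-rejection. To first order, the best efficient guarantee on instances that have an ideal outcome equals the best guarantee on arbitrary instances with the same excess (Theorem 4.2, Parts 2 and 3). The hardness part is our main technical result.
- We determine the approximation thresholds of both fairness metrics, including their constants (Theorem 5.2). The proof also raises the hardness of Minimum Membership Set Cover from $\ln n$ [KRW+05] to the optimal $e\ln n$.

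**Roadmap.** Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the main theorem, and Section 5 applies it to the fairness metrics. Section 6 gives two examples, and Section 7 concludes. The appendix contains the proofs.

## 2 Related Works

### 2.1 Desk-Rejection Mechanisms

The model, the ideal outcome and both metrics come from [CLL+25]. We use the numbering and terminology of its February 2025 arXiv version. Li, Song and Zhang [LSZ25] use linear programming and rounding to retain more papers, and evaluate their method on ICLR data. Song, Yue and Zhang [SYZ25] study the desk-rejection risk caused by reviewer nomination. Shah [Sha26] proposes quotas in which the charge for a paper depends on its number of authors.

### 2.2 Hardness of Covering

Feige [Fei98] established the $\ln n$ threshold for Set Cover. Moshkovitz [Mos15] and Dinur and Steurer [DS14] turned it into NP-hardness, and Trevisan [Tre01] treated sets of bounded size.

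The closest earlier problem is Minimum Membership Set Cover, which asks for a cover that minimizes the largest number of chosen sets containing one element. Kuhn et al. [KRW+05] derived a $(1-o(1))\ln n$ hardness bound from Set Cover. They also gave an $O(\log n)$-approximation, whose ratio approaches $\ln n$ when the fractional optimum is large. We are not aware of an earlier hardness bound with a constant above $1$.

Our reduction follows the framework of Feige and Moshkovitz, and our gadget is derandomized by the hashing and splitting method of Naor, Schulman and Srinivasan [NSS95]. The new feature is that one gadget realizes both tails of a binomial distribution. The lower tail forces many rejections, and the upper tail concentrates them on one author. The gadget is also exactly balanced, which is needed because all authors share the same limit.

### 2.3 Rounding and Degree Constraints

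Bounding the loss when all excesses are $1$ is the problem of shallow hitting edge sets in regular hypergraphs, studied by Planken and Ueckerdt [PU23]. Alon, Haxell, Milojević and Verstraëte [AHMV26] study related degree constraints. Our matching algorithms use known techniques, namely gradual rounding with the local lemma [Sri06] and Moser–Tardos resampling [MT10]. We give full proofs because the leading constant matters.

## 3 Preliminary

Section 3.1 fixes notation, and Section 3.2 describes the model.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, and $p(E)=\sum_{j\in E}p_j$ for a vector $p$. With $0\ln0=0$, let
$$I(a,\lambda)=a\ln\frac a\lambda-a+\lambda,\qquad \mathrm{KL}(a\|p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}.$$
An algorithm is *efficient* if it is always correct and runs in expected polynomial time. An NP-hard problem has no efficient algorithm unless $\mathsf{NP}=\mathsf{ZPP}$.

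### 3.2 Problem Formulation

**Definition 3.1 (Submission limit problem [CLL+25]).** An instance has authors $[n]$, papers $[m]$ and an integer limit $x\ge1$. Author $i$ has a nonempty set $P_i\subseteq[m]$ of papers. Her *excess* is $b_i=\max\{0,|P_i|-x\}$, and she is *compliant* if $b_i=0$. The *team size* is the largest number of authors on one paper.

A solution is a set $R\subseteq[m]$ of rejected papers. The *loss* of author $i$ is $\ell_i=|R\cap P_i|$. The solution is *feasible* if $\ell_i\ge b_i$ for all $i$, and *ideal* if $\ell_i=b_i$ for all $i$.

**Definition 3.2 (Collateral loss).** The collateral loss of author $i$ is
$$\ell_i-b_i=\min\{x,|P_i|\}-|P_i\setminus R|.$$

**Definition 3.3 (Fairness metrics [CLL+25]).** Individual and group fairness are the following costs, to be minimized over feasible solutions:
$$\zeta_{\rm ind}=\max_{i\in[n]}\frac{\ell_i}{|P_i|},\qquad \zeta_{\rm group}=\frac1n\sum_{i\in[n]}\frac{\ell_i}{|P_i|}.$$

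## 4 The Sharp Desk-Rejection Dilemma

Section 4.1 defines the threshold constants, and Section 4.2 states the main theorem.

### 4.1 Threshold Constants

**Definition 4.1 (Threshold constants).** For $\sigma\ge0$, let $\lambda_\sigma$ and $\varphi_\sigma$ be the unique numbers with
$$\sigma<\lambda_\sigma<\varphi_\sigma,\qquad I(\sigma,\lambda_\sigma)=I(\varphi_\sigma,\lambda_\sigma)=1.$$
In particular, $\lambda_0=1$ and $\varphi_0=e$.

For intuition, take $k$ independent Poisson variables of mean $\lambda_\sigma\ln k$. The smallest is about $\sigma\ln k$, and the largest is about $\varphi_\sigma\ln k$.

### 4.2 Main Result

**Theorem 4.2 (Sharp hardness of ideal desk-rejection).**

- **Part 1.** Let $n\ge2$ and $x\ge1$. Every instance has a feasible solution in which all collateral losses are at most $x-\lfloor x/(n-1)\rfloor$, and one can be found in polynomial time. For every $n$ and $x$, some instance admits no smaller bound.

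Now fix a rational $\sigma\ge0$ and $\varepsilon>0$. Let $k\ge k_0(\sigma,\varepsilon)$ and $s=\lfloor\sigma\ln k\rfloor+1$.

- **Part 2.** If the team size is at most $k$ and every excess is at most $s$, an efficient algorithm finds a feasible solution in which every loss is at most $(\varphi_\sigma+\varepsilon)\ln k$.
- **Part 3.** Among instances with team size at most $k$ and every excess equal to $s$, it is NP-hard to distinguish the following cases.
  - *Yes:* an ideal solution exists.
  - *No:* every feasible solution has maximum loss at least $(\varphi_\sigma-\varepsilon)\ln k$ and average loss at least $(\lambda_\sigma-\varepsilon)\ln k$.

  This holds for each fixed $k\ge k_0$, and also when $k=n$ grows with the input.

*Proof.* Part 1 combines Lemmas A.4 and A.7. Part 2 is Lemma A.6, and Part 3 is Lemma A.11. ∎

The bound in Part 1 is zero for $n=2$ and positive for $n\ge3$. Since the case $n=1$ is trivial, this recovers Theorem 4.3 of [CLL+25] and extends its negative part to every limit $x$. The No instances of Part 3 also show, with no complexity assumption, that the constant in Part 2 cannot be lowered.

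## 5 Fairness-Aware Desk-Rejection

Section 5.1 gives a guarantee for each author separately. Section 5.2 derives the approximation thresholds.

### 5.1 An Author-by-Author Guarantee

**Proposition 5.1 (Rounding with individual caps).** Fix $\varepsilon>0$, and suppose that:

- the team size is at most $k$, where $k\ge k_0(\varepsilon)$;
- $b_i,u_i$ are given nonnegative integers, and some $y\in[0,1]^m$ satisfies $b_i\le y(P_i)\le u_i$ for all $i$.

Then an efficient algorithm finds $R$ such that, for all $i$,
$$b_i\le|R\cap P_i|\le(e+\varepsilon)(\ln k)\,u_i.$$

If an ideal solution exists, we can take both $b_i$ and $u_i$ to be the excess of author $i$. Compliant authors then lose nothing, and every other author loses at most $(e+\varepsilon)\ln k$ times her own excess.

### 5.2 Approximation Thresholds

**Theorem 5.2 (Thresholds for the fairness metrics).** Fix $\varepsilon>0$. Consider instances of team size at most $k$, where either $k\ge k_0(\varepsilon)$ is fixed or $k=n$ is large.

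- **Part 1.** The minimum of $\zeta_{\rm ind}$ can be efficiently approximated within a factor $(e+\varepsilon)\ln k$. It is NP-hard to approximate within $(e-\varepsilon)\ln k$.
- **Part 2.** The minimum of $\zeta_{\rm group}$ can be efficiently approximated within a factor $1+\ln k$. It is NP-hard to approximate within $(1-\varepsilon)\ln k$.
- **Part 3.** Both bounds of Part 1 hold for Minimum Membership Set Cover with $n$ elements and sets of size at most $k$.

Both results are proved in Appendix B.

**Remark 5.3.** Theorem 5.16 of [CLL+25] states that the linear relaxation for group fairness is exact. Its proof takes the extreme points of the relaxation to be integral, and Example 6.2 shows that the statement fails. We rely on neither that theorem nor the NP-hardness proof in [CLL+25].

## 6 Case Study

**Example 6.1 (One advisor, three students).** Let $x=6$, and let each student write six papers with the advisor. Rejecting in submission order may keep all six papers of one student, so that each other student loses six. The rule of Lemma A.4 keeps two papers per student. Its collateral loss is $4=6-\lfloor6/3\rfloor$, which is optimal.

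**Example 6.2 (The relaxation is not exact).** Take three authors, one paper for each pair, and $x=1$. At most one paper can be kept, so the minimum of $\zeta_{\rm group}$ is $2/3$. Keeping half of each paper is feasible for the relaxation and has value $1/2$.

## 7 Conclusion

We determined the worst collateral loss under a submission limit, and the loss that efficient algorithms must accept even when an ideal outcome exists. The approximation thresholds of individual and group fairness differ by a factor of $e$.

Part 1 of Theorem 4.2 holds for all parameters, but the computational thresholds are asymptotic. In the hard instances, $x$ is polylogarithmic in $k$ when $k$ is fixed, and at most polynomial in $n$ when $k=n$. We leave open the best ratios for a small fixed limit such as $x=25$.

# Appendix

**Roadmap.** Appendix A proves Theorem 4.2. It collects the tools, then proves the positive results, and then the negative ones. Appendix B proves the results of Section 5.

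## A Missing Proofs in Section 4

### A.1 Basic Tools

**Fact A.1 (Perturbing the constants).** Let $\sigma\ge0$ and $\varepsilon>0$.

- **Part 1.** There are rationals $a,\lambda,\varphi$ with $\sigma<a<\lambda<\varphi<\varphi_\sigma+\varepsilon$, $I(a,\lambda)>1$ and $I(\varphi,\lambda)>1$.
- **Part 2.** There are rationals $\lambda>\lambda_\sigma-\varepsilon$ and $\varphi>\varphi_\sigma-\varepsilon$ with $\sigma<\lambda<\varphi$, $I(\sigma,\lambda)<1$ and $I(\varphi,\lambda)<1$.

*Proof.* The function $I$ is continuous, and it increases strictly as either argument moves away from the other. For Part 1, take $\varphi$ slightly above $\varphi_\sigma$, then $\lambda$ slightly above $\lambda_\sigma$, and then $a$ slightly above $\sigma$. For Part 2, take $\varphi$ slightly below $\varphi_\sigma$, and then $\lambda$ slightly below $\lambda_\sigma$. ∎

**Lemma A.2 (Weighted local lemma).** Let $B_1,\dots,B_r$ be events, testable in polynomial time, that are determined by independent Bernoulli variables with rational means. Suppose that $KM\ge2$ and that:

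- each variable affects at most $K$ events;
- $B_h$ depends on at most $Mw_h$ variables, where $w_h\ge1$;
- $\Pr[B_h]\le(4KM)^{-w_h}$.

Then an outcome avoiding all the events can be found efficiently.

*Proof.* By [MT10], if $\Pr[B_h]\le z(1-z)^{d_h}$ for all $h$, where $d_h$ counts the other events sharing a variable with $B_h$, then resampling succeeds after at most $rz/(1-z)$ expected steps. Take $z=1/(KM)\le1/2$. Since $d_h\le KMw_h$,
$$z(1-z)^{d_h}\ge z\,4^{-w_h}\ge(4KM)^{-w_h}.\qquad∎$$

A *Label Cover* instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. A labeling $\chi:U\cup V\to\Sigma$ satisfies $f=(u,v)$ if $\pi_f(\chi(u))=\chi(v)$. The value $\mathrm{val}$ is the largest fraction of edges satisfied by one labeling.

**Lemma A.3 (Hardness of Label Cover).**

- **Part 1** ([ALM+98, Raz98]; see [Fei98]). There is a constant $C_0$ such that, for each fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le\delta$ when $|\Sigma|$ and all degrees are at most $\delta^{-C_0}$.
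- **Part 2** ([DS14, Corollary 1.4 of the arXiv version]). For instances of size $N$ with $|E|,|\Sigma|\le N$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le(\ln N)^{-3}$.

The games in [DS14] may have edge weights and partial projections, and the exponent $3$ may be any constant. Both features can be removed. An edge of normalized weight $w$ is replaced by $\lfloor2|E|w\rfloor$ copies, which at most doubles the value. A label of $u$ on which some projection at $u$ is undefined is made to act as a label on which all of them are defined. This preserves value $1$ and cannot raise the value. If $u$ has no label of the latter kind, then the value is below $1$.

### A.2 Positive Results

**Lemma A.4 (Minimal covers respect the limit).** Let $n\ge2$ and $q=\lfloor x/(n-1)\rfloor$. A feasible solution in which each author $i$ keeps at least $\min\{q,|P_i|\}$ papers can be found in polynomial time. Its collateral losses are at most $x-q$.

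*Proof.* Start from $S=[m]$. Delete papers one at a time, for as long as this is possible while keeping $|S\cap P_i|\ge\min\{q,|P_i|\}$ for all $i$. Call an author *tight* if equality holds for her at the end. Every paper of $S$ has a tight author, since otherwise it could be deleted.

Suppose that some author keeps more than $x\ge q$ papers. She is not tight, so at most $n-1$ authors are tight. Hence $|S|\le(n-1)q\le x$, a contradiction. So $R=[m]\setminus S$ is feasible. Finally, $\min\{x,|P_i|\}-\min\{q,|P_i|\}\le x-q$. ∎

**Lemma A.5 (Two-sided rounding).** Fix rationals $0<a<\lambda<\varphi$ with $I(a,\lambda)>1$ and $I(\varphi,\lambda)>1$. Let $k$ be sufficiently large, and put $L=\lceil\ln k\rceil$. Suppose that:

- $p\in[0,1]^m$ is rational;
- each $j\in[m]$ lies in at most $2k$ of the sets $E_1,\dots,E_r\subseteq[m]$;
- $p(E_h)\le\lambda Lw_h$ for rational weights $w_h\ge1$.

Then we can efficiently find $R$ with $\{j:p_j=1\}\subseteq R\subseteq\{j:p_j>0\}$ such that:

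- $|R\cap E_h|\le\varphi Lw_h$ for every $h$;
- $|R\cap E_h|>aLw_h$ for every $h$ with $p(E_h)=\lambda Lw_h$.

*Proof.* Choose a constant $\eta\in(0,\lambda)$ such that $I(\varphi,\lambda)-\eta\varphi/\lambda$ and $I(a,\lambda)-\eta$ are both at least $1+\eta$. Choose an integer $t_0\ge1$ such that $\sum_{t>t_0}2^{-t/3}\le\eta$ and
$$\frac{2^{t/3}L}{8\lambda}\ge\ln(2^{t+5}k\lambda L)\quad\text{for all }t>t_0.\tag{1}$$
Since $\ln(kL)\le2L$, we can choose $t_0$ independently of $k$.

**Step 1: Removing small entries.** Start with $q=p$ and with $t$ large enough that all nonzero entries are at least $2^{-t}$. We run stages $t,t-1,\dots,t_0+1$. In stage $t$, each entry in $[2^{-t},2^{1-t})$ is independently doubled or set to zero, with equal probability. Afterwards all nonzero entries lie in $[2^{1-t},1]$.

We require stage $t$ to change each $q(E_h)$ by at most $2^{-t/3}Lw_h$. If the earlier stages met this requirement, then $q(E_h)\le2\lambda Lw_h$. So $E_h$ contains at most $2^{t+1}\lambda Lw_h$ changing entries, and their squares sum to at most $2^{2-t}\lambda Lw_h$. By Hoeffding's inequality and (1), the requirement fails for $h$ with probability at most
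$$2\exp\Big(-\frac{2^{t/3}Lw_h}{8\lambda}\Big)\le(2^{t+4}k\lambda L)^{-w_h}.$$
Lemma A.2, with $K=2k$ and $M=2^{t+1}\lambda L$, finds an outcome that meets all the requirements.

The number of stages is at most the bit length of $p$. At the end, all nonzero entries are at least $2^{-t_0}$, and $|q(E_h)-p(E_h)|\le\eta Lw_h$. Entries of $p$ equal to $0$ or $1$ are unchanged.

**Step 2: Final rounding.** Put each $j$ in $R$ independently with probability $q_j$, and let $X_h=|R\cap E_h|$. For $\theta>0$ we have $\mathbb E\,\theta^{X_h}\le\exp((\theta-1)q(E_h))$. Markov's inequality with $\theta=\varphi/\lambda$ gives
$$\Pr[X_h>\varphi Lw_h]\le e^{-(I(\varphi,\lambda)-\eta\varphi/\lambda)Lw_h}.$$
If $p(E_h)=\lambda Lw_h$, then $\theta=a/\lambda$ gives
$$\Pr[X_h\le aLw_h]\le e^{-(I(a,\lambda)-\eta)Lw_h}.$$
So the conclusion fails for $h$ with probability at most $2e^{-(1+\eta)Lw_h}$. For large $k$, this is at most $(2^{t_0+4}k\lambda L)^{-w_h}$. Apply Lemma A.2 to the variables with $q_j>0$, taking $K=2k$ and $M=2^{t_0+1}\lambda L$. ∎

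**Lemma A.6 (Bounded excess).** Part 2 of Theorem 4.2 holds.

*Proof.* Take $a,\lambda,\varphi$ from Part 1 of Fact A.1, and let $L=\lceil\ln k\rceil$. For large $k$ we have $aL\ge s$ and $\varphi L\le(\varphi_\sigma+\varepsilon)\ln k$. If $x\ge m$, reject nothing. Otherwise, add single-author dummy papers until every author has exactly $d=x+s$ papers.

If $d\le\lambda L$, reject everything. If not, apply Lemma A.5 to the authors' paper sets, with all $p_j=\lambda L/d$ and all weights $1$. In both cases every author loses between $s$ and $\varphi L$ papers, and so keeps at most $x$. Discarding the dummy papers preserves feasibility and increases no loss. ∎

### A.3 Negative Results

**Lemma A.7 (The star).** For all $n\ge2$ and $x\ge1$, there is an instance in which every feasible solution makes some compliant author lose at least $x-\lfloor x/(n-1)\rfloor$ papers.

*Proof.* Each of the authors $2,\dots,n$ writes $x$ papers, with author $1$ as her only coauthor. Author $1$ is on every paper, so at most $x$ papers are kept in total. Some other author therefore keeps at most $\lfloor x/(n-1)\rfloor$. ∎

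We turn to Part 3. Fix a power of two $D\ge2$. Constants in $O(\cdot)$ may depend on $D$. For an integer $t\ge2$, let $T=t^2$, and let $Q$ be the least power of two with $Q\ge\max\{T^2,D\}$. Let $\mathbb F$ be the field with $Q$ elements, and put $C=\mathbb Z_D\times\mathbb F$.

A *pattern* on a set $\Omega$ is a multiset $\Pi$ of pairs $(\omega,i)\in\Omega\times\mathbb Z_D$. It is *consistent* if no $\omega$ appears with two different values of $i$. For $z:\Omega\to\mathbb Z_D$, let $\mathrm{hit}(z,\Pi)$ be the number of pairs in $\Pi$ with $z(\omega)=i$. Both $|\Pi|$ and $\mathrm{hit}$ count multiplicities.

**Lemma A.8 (Balanced two-tail gadget).** Let $\Sigma$ be a nonempty finite set, and let $j_-,j_+\in\{0,\dots,t\}$. Let $\rho$ be the smaller of the two probabilities $\Pr[\mathrm{Bin}(t,1/D)=j_\pm]$. Then there is a multiset $Z$ of maps $\Sigma\times C\to\mathbb Z_D$ with the following properties.

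- **(a)** For all $z\in Z$, $\tau\in\Sigma$ and $i\in\mathbb Z_D$, exactly $Q$ elements $c\in C$ have $z(\tau,c)=i$.
- **(b)** For all $\omega\in\Sigma\times C$ and $i\in\mathbb Z_D$, exactly a $1/D$ fraction of $Z$ has $z(\omega)=i$.
- **(c)** For every consistent pattern $\Pi$ with $|\Pi|\le T$, there are $z_-,z_+\in Z$ with
$$\mathrm{hit}(z_-,\Pi)\le\frac{j_-}t|\Pi|,\qquad \mathrm{hit}(z_+,\Pi)\ge\frac{j_+}t|\Pi|.$$

Moreover, $|Z|\le|\Sigma|\,\rho^{-t}\,t^{O(t)}$, and $Z$ can be built deterministically in time polynomial in this bound.

*Proof.* **Step 1: One block.** A *test* consists of distinct points $y_1,\dots,y_t\in\mathbb F$, values $i_1,\dots,i_t\in\mathbb Z_D$, nonnegative integers $w_1,\dots,w_t$ with sum $w\le T$, and a sign. For $\psi:\mathbb F\to\mathbb Z_D$, put
$$H=\sum_{h=1}^t w_h\mathbf 1[\psi(y_h)=i_h].$$
The map $\psi$ passes a minus test if $H\le j_-w/t$, and a plus test if $H\ge j_+w/t$. There are $t^{O(t)}$ tests.

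Let $\psi$ be a uniformly random polynomial of degree less than $t$ over $\mathbb F$, followed by a fixed map $\mathbb F\to\mathbb Z_D$ with fibers of equal size. Its values at $y_1,\dots,y_t$ are independent and uniform. For $j\in\{j_-,j_+\}$, condition on the event that $\psi(y_h)=i_h$ for exactly $j$ indices $h$. This event has probability at least $\rho$. The matching indices then form a uniformly random $j$-subset, so $H$ has conditional mean $jw/t$.

The difference $H-jw/t$ is a multiple of $1/t$ and has absolute value at most $T$. If it is nonnegative with conditional probability $\beta$, then $0\le\beta T-(1-\beta)/t$, so $\beta\ge1/(t^3+1)$. The same bound holds for it being nonpositive. Hence each test is passed with probability at least $\rho/(t^3+1)$.

Among the $Q^t$ possible maps, repeatedly choose one that passes the most tests not yet passed. Each choice removes at least a $\rho/(t^3+1)$ fraction of the remaining tests. In time $t^{O(t)}$ we obtain a family $\mathcal F$ of at most $\rho^{-1}t^{O(1)}$ maps such that every test is passed by some member.

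**Step 2: Concatenation.** Order $\mathbb F$ linearly. Let $\mathcal G$ consist of all maps obtained by cutting $\mathbb F$ into $t$ intervals and using a member of $\mathcal F$ on each interval. Then
$$|\mathcal G|\le Q^t|\mathcal F|^t\le\rho^{-t}t^{O(t)}.$$

Consider a consistent pattern on $\mathbb F$ of size at most $T$. Weight its points by their multiplicities. Add points of weight zero, with arbitrary values, until there are exactly $t^2$ distinct points. Cut $\mathbb F$ into $t$ intervals containing $t$ of these points each. For either sign, use on each interval a member of $\mathcal F$ that passes the corresponding test. Summing the $t$ inequalities shows that $\mathcal G$ has property (c) for patterns on $\mathbb F$.

**Step 3: Hashing and balancing.** Fix an injection $\iota:\Sigma\times\mathbb Z_D\to\mathbb F^r$ with $Q^r\le QD|\Sigma|$. For $\xi\in\mathbb F^r$ and $(\tau,g,y)\in\Sigma\times C$, define
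$$h_\xi(\tau,g,y)=y+\langle\xi,\iota(\tau,g)\rangle.$$
For each triple $(\xi,\Psi,g_0)\in\mathbb F^r\times\mathcal G\times\mathbb Z_D$, put into $Z$ the map
$$z(\tau,g,y)=\Psi(h_\xi(\tau,g,y))+g+g_0.$$
The bounds on size and time follow, and the shift $g_0$ gives (b).

For fixed $\tau$, the map $(g,y)\mapsto(g,h_\xi(\tau,g,y))$ is a bijection of $C$. For each of the $Q$ hash values, exactly one $g$ gives $z=i$. This proves (a).

For a random $\xi$, two distinct points of $\Sigma\times C$ have the same hash with probability at most $1/Q$. Since $\binom T2<Q$, some $h_\xi$ is injective on the points of $\Pi$. Replace each pair $((\tau,g,y),i)$ of $\Pi$ by $(h_\xi(\tau,g,y),i-g)$. The result is a consistent pattern on $\mathbb F$. Step 2, with $g_0=0$, now gives (c). ∎

**The construction.** Take a Label Cover instance of maximum degree $\Gamma$, a multiset $Z$ with properties (a)–(c), and an integer $s$ with
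$$j_-t<s<DQ.\tag{2}$$

- **Cells.** For each $v\in V$ and each tuple $(f_i)_{i\in\mathbb Z_D}$ of edges at $v$, with repetitions allowed, create $\lceil(\Gamma/\deg v)^{D-1}\rceil$ cells. The number of cells at $v$ lies between $\Gamma^{D-1}\deg v$ and $2\Gamma^{D-1}\deg v$.
- **Papers.** The papers are the tuples $(i,u,\alpha,c)\in\mathbb Z_D\times U\times\Sigma\times C$. Such a paper is *relevant* to a cell if $u$ is the endpoint in $U$ of the cell's edge $f_i$. Its *trace* in that cell is the pair $((\pi_{f_i}(\alpha),c),i)$.
- **Authors.** There is an author $(\kappa,z)$ for each cell $\kappa$ and each $z\in Z$. She is on the paper $(i,u,\alpha,c)$ exactly when it is relevant to $\kappa$ and $z(\pi_{f_i}(\alpha),c)=i$.

By (a), every author has exactly $d=D|\Sigma|Q$ papers. We set $x=d-s\ge1$, so every excess is $s$. Counting cells gives
$$n\le2\Gamma^{D-1}|E||Z|,\qquad\text{team size}\le2\Gamma^{D+1}|Z|.\tag{3}$$

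**Lemma A.9 (Completeness).** If $\mathrm{val}=1$, the constructed instance has an ideal solution.

*Proof.* Let $\chi$ satisfy every edge, and fix $C'\subseteq C$ of size $s$. Reject the papers $(i,u,\chi(u),c)$ for all $i$, all $u$ and all $c\in C'$.

Consider an author $(\kappa,z)$ whose cell is at $v$. For each $c\in C'$, the rejected papers relevant to $\kappa$ have the traces $((\chi(v),c),i)$, one for each $i\in\mathbb Z_D$. She is on exactly one of these papers, namely the one with $i=z(\chi(v),c)$. Her loss is therefore $s$. ∎

**Lemma A.10 (Soundness).** Suppose that $\gamma_0:=D^6T^2\cdot\mathrm{val}<1$. Then every feasible solution has maximum loss at least $j_+t$ and average loss at least $(1-\gamma_0)T/D$.

*Proof.* Let $R$ be feasible. Let $\Pi_\kappa$ be the multiset of traces of the rejected papers relevant to $\kappa$. The loss of $(\kappa,z)$ is $\mathrm{hit}(z,\Pi_\kappa)$. By (b), the average loss in $\kappa$ is $|\Pi_\kappa|/D$. Call $\kappa$ *bad* if $|\Pi_\kappa|<DT$ and $\Pi_\kappa$ is inconsistent.

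**Step 1: Cells that are not bad.** We show that such a cell has average loss at least $T/D$ and maximum loss at least $j_+t$.

If $|\Pi_\kappa|\ge DT$, the average loss is at least $T\ge j_+t$, and both claims hold. Otherwise $\Pi_\kappa$ is consistent. If we had $|\Pi_\kappa|\le T$, then (c) would give an author with loss at most $j_-t<s$, contradicting feasibility. So $|\Pi_\kappa|>T$, which gives the bound on the average. Applying (c) to a sub-multiset of size $T$ gives an author with loss at least $j_+t$.

**Step 2: Few cells are bad.** Let $\gamma$ be the fraction of bad cells. Define
$$\mathcal L_{i,u}=\{\alpha\in\Sigma:(i,u,\alpha,c)\in R\text{ for some }c\}.$$
Let $\mathcal L_u$ be the union of those $\mathcal L_{i,u}$ that have fewer than $DT$ elements, so that $|\mathcal L_u|\le D^2T$. Say that edges $f=(u,v)$ and $f'=(u',v)$ *agree* if $\pi_f(\mathcal L_u)\cap\pi_{f'}(\mathcal L_{u'})\ne\emptyset$.

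In a bad cell with edges $f_i=(u_i,v)$, we have $|\mathcal L_{i,u_i}|\le|\Pi_\kappa|<DT$ for every $i$. Inconsistency then gives indices $i\ne i'$ such that $f_i$ and $f_{i'}$ agree.

Draw $v$ with probability $\deg v/|E|$, and then draw $D$ independent uniform edges at $v$. A given tuple has probability $(\deg v)^{1-D}/|E|$, which is at least half of its share of the cells. So the drawn tuple is that of a bad cell with probability at least $\gamma/2$. By a union bound over the $\binom D2$ pairs, two independent uniform edges at $v$ agree with probability at least $\gamma/D^2$.

Now label each $u$ by a uniform element of $\mathcal L_u$. Independently, for each $v$, choose a uniform edge $f'=(u',v)$ and a fresh uniform $\alpha'\in\mathcal L_{u'}$, and label $v$ by $\pi_{f'}(\alpha')$. Use an arbitrary label whenever a list is empty. If an edge $f$ at $v$ agrees with $f'$, it is satisfied with probability at least $(D^2T)^{-2}$. Hence $\mathrm{val}\ge\gamma/(D^6T^2)$, that is, $\gamma\le\gamma_0$.

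All cells have the same number of authors, so the two steps prove the lemma. ∎

**Lemma A.11 (Choice of parameters).** Part 3 of Theorem 4.2 holds.

*Proof.* Take $\lambda,\varphi$ from Part 2 of Fact A.1. For fixed $y\ge0$,
$$\lambda D\cdot\mathrm{KL}\Big(\frac y{\lambda D}\,\Big\|\,\frac1D\Big)\longrightarrow I(y,\lambda)\qquad\text{as }D\to\infty.$$
We can therefore fix a power of two $D>\varphi/\lambda$ and a constant $\eta>0$ such that the left side is at most $1-2\eta$ for both $y=\sigma$ and $y=\varphi$.

For a large parameter $\Lambda$, put
$$t=\lfloor\sqrt{\lambda D\Lambda}\rfloor,\qquad j_-=\Big\lfloor\frac{\sigma t}{\lambda D}\Big\rfloor,\qquad j_+=\Big\lfloor\frac{\varphi t}{\lambda D}\Big\rfloor.$$
As $\Lambda\to\infty$,
$$j_-t\le\sigma\Lambda,\qquad j_+t=(\varphi-o(1))\Lambda,\qquad T/D=(\lambda-o(1))\Lambda.\tag{4}$$
In particular, (2) holds for large $\Lambda$ whenever $s>\sigma\Lambda$ and $s=O(\Lambda)$.

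The standard bound $\Pr[\mathrm{Bin}(t,p)=j]\ge e^{-t\,\mathrm{KL}(j/t\|p)}/(t+1)$ and the continuity of $\mathrm{KL}$ give $\rho^{-t}\le e^{(1-2\eta+o(1))\Lambda}$. Also $t^{O(t)}=e^{o(\Lambda)}$. So for large $\Lambda$, Lemma A.8 gives
$$|Z|\le|\Sigma|\,e^{(1-\eta)\Lambda}.\tag{5}$$

**Case 1: Fixed $k$.** Put $\Lambda=\ln k$ and $s=\lfloor\sigma\Lambda\rfloor+1$. Start from Part 1 of Lemma A.3 with $\delta=\Lambda^{-3}$. Then $\Gamma,|\Sigma|\le\Lambda^{3C_0}$. By (3) and (5), the team size is at most $\Lambda^{O(1)}k^{1-\eta}$, which is at most $k$ for large $k$.

**Case 2: $k=n$.** Start from Part 2 of Lemma A.3, where we may assume that $N$ is large. Put $\Lambda=(D+2)\eta^{-1}\ln N$. By (3) and (5), the number of authors is at most
$$2N^{D+1}e^{(1-\eta)\Lambda}\le e^\Lambda.$$
Repeat the whole multiset $Z$ just often enough that $n\ge e^\Lambda$. This preserves (a)–(c) and gives $n\le2e^\Lambda$. The set of authors does not depend on $s$, so we may now put $s=\lfloor\sigma\ln n\rfloor+1$.

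In both cases the reduction runs in deterministic polynomial time, (2) holds, and $\ln k=(1+o(1))\Lambda$. If $\mathrm{val}=1$, Lemma A.9 gives an ideal solution. In the low-value case, $\gamma_0=O(1/\Lambda)$. Lemma A.10 and (4) then show that every feasible solution has maximum loss at least $(\varphi-o(1))\ln k$ and average loss at least $(\lambda-o(1))\ln k$. Since $\varphi>\varphi_\sigma-\varepsilon$ and $\lambda>\lambda_\sigma-\varepsilon$, the claim follows. ∎

## B Missing Proofs in Section 5

### B.1 The Author-by-Author Guarantee

*Proof of Proposition 5.1.* Take $a,\lambda,\varphi$ from Part 1 of Fact A.1 with $\sigma=0$, and put $L=\lceil\ln k\rceil$. For large $k$ we have $aL\ge1$ and $\varphi L\le(e+\varepsilon)\ln k$. Find a rational $y$ by linear programming. Put $p_j=\min\{1,\lambda Ly_j\}$ and $F=\{j:p_j=1\}$. Apply Lemma A.5 to the following sets.

- For each $i$ with $u_i\ge1$, take $P_i$ with weight $u_i$. Here $p(P_i)\le\lambda Lu_i$.
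- For each $i$ with $b_i>|P_i\cap F|$, take $P_i\setminus F$ with weight $w=y(P_i\setminus F)$. Here $w\ge b_i-|P_i\cap F|\ge1$ and $p(P_i\setminus F)=\lambda Lw$.

Each paper lies in at most $2k$ of these sets. The resulting $R$ contains $F$, and it contains more than $aLw\ge w$ papers from each set of the second kind. Hence $|R\cap P_i|\ge b_i$ for all $i$.

If $u_i\ge1$, the first kind of set gives $|R\cap P_i|\le\varphi Lu_i$. If $u_i=0$, then $p$ vanishes on $P_i$, so $R\cap P_i=\emptyset$. ∎

### B.2 The Approximation Thresholds

*Proof of Theorem 5.2.* **Hardness.** Apply Part 3 of Theorem 4.2 with $\sigma=0$ and with $\varepsilon/2$ in place of $\varepsilon$. Every author has $x+1$ papers. In the Yes case, both metrics have minimum $1/(x+1)$. In the No case, every feasible solution has
$$\zeta_{\rm ind}\ge\frac{(e-\varepsilon/2)\ln k}{x+1},\qquad\zeta_{\rm group}\ge\frac{(1-\varepsilon/2)\ln k}{x+1}.$$
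This proves the hardness in Parts 1 and 2. For Part 3, view authors as elements and papers as sets. The feasible solutions are then exactly the set covers, and the maximum loss is the maximum membership.

**Algorithm for Part 1.** The optimum of $\zeta_{\rm ind}$ is one of the polynomially many numbers $c/|P_i|$ with $c\in\{0,\dots,|P_i|\}$. Let $\theta$ be the least of these numbers for which the linear system of Proposition 5.1 is feasible with $u_i=\lfloor\theta|P_i|\rfloor$. The indicator vector of an optimal solution shows that $\theta$ is at most the optimum. The proposition returns a feasible solution with $\zeta_{\rm ind}\le(e+\varepsilon)(\ln k)\,\theta$.

**Algorithm for Part 2.** Give paper $j$ the cost $\frac1n\sum_{i:j\in P_i}1/|P_i|$, so that $\zeta_{\rm group}$ is the total cost of $R$. The function
$$G(R)=\sum_{i\in[n]}\min\{b_i,|R\cap P_i|\}$$
is integer-valued, monotone and submodular, and $G(\emptyset)=0$. A set $R$ is feasible exactly when $G(R)=G([m])$. For such a function, Wolsey [Wol82] shows that the greedy algorithm reaches $G([m])$ at cost at most $\sum_{h=1}^{M}1/h$ times the optimum, where $M=\max_jG(\{j\})$. Since $M\le k$, this factor is at most $1+\ln k$.

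**Algorithm for Part 3.** Apply Proposition 5.1 with all $b_i=1$, and with all $u_i$ equal to the least integer for which the linear system is feasible. That integer is at most the optimal membership. ∎
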